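\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Fisher}{\mathcal I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X_L}
\newcommand{\bI}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Limit Law of Residual Autocorrelations in Multi-Seasonal ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Portmanteau tests are calibrated through the limit law of the residual autocorrelations. Grigoletto and Lisi recently obtained this law for ARMA models with several seasonal factors and for arbitrary sets of lags. Their proof, like McLeod's, first finds the joint law of the estimator and the noise autocorrelations, using a martingale central limit theorem and a calculation of cross-covariances.
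This paper proves the same theorem without those steps. Each linear combination of residual autocorrelations is reduced to one quadratic form in the Gaussian noise. Its normality follows from the central limit theorem for independent summands, and its variance from Pythagoras' theorem.\\
The proof covers every efficient estimator and accounts for starting values and remainders. Efficiency of least squares and maximum likelihood is verified separately.
\end{abstract}

\section{Introduction}

A portmanteau test judges a fitted time series model by adding up squared autocorrelations of its residuals. The residuals depend on estimated parameters, so their autocorrelations do not behave like those of the noise, even in large samples.\\
The basic case is the ARMA$(p,q)$ model
\[
\phi(B)\,Y_t=\theta(B)\,\eps_t ,
\]
in which $B$ is the lag operator, $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$, $\theta(z)=1-\sum_{j=1}^q\theta_jz^j$, and the $\eps_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Given $Y_1,\dots,Y_n$, one runs the fitted recursion from zero starting values to obtain residuals $\hat\eps_1,\dots,\hat\eps_n$, and sets
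\begin{equation}
\hat\rho_l=\sum_{t=l+1}^{n}\hat\eps_t\hat\eps_{t-l}\Big/\sum_{t=1}^{n}\hat\eps_t^2\qquad(l=1,2,\dots).
\label{eq:rho}
\end{equation}
The limit law of these statistics was found by \cite{BP}, extended to one seasonal period by \cite{McLeod}, and extended to any number of periods in Theorem~1 of \cite{GL}.\\
We give a simpler proof of this last theorem. It rests on two choices:
\begin{enumerate}
\item filters are treated as triangular matrices acting on the sample. One deterministic inequality then bounds all the Taylor remainders, and each random quantity to be studied becomes a weighted sum of independent $\chi^2_1$ variables;
\item the weights given to the lags are split into two orthogonal parts \emph{before} any limit law is computed. Efficiency cancels the first part, and the estimation error has no first-order effect on the second. No joint law or cross-covariance is needed.
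\end{enumerate}
Section 2 discusses earlier derivations and the ideas taken from them. Section 3 states the theorem and explains its efficiency assumption, and Section 4 sums up. Appendix A contains the whole proof. Appendix B checks that the usual estimators satisfy the assumption.

\section{Literature review}

\subsection{Derivations for non-seasonal models}

\cite{BP} linearized the residual autocorrelations in the estimation error. They found them to be approximately an orthogonal projection of the noise autocorrelations. Their projection acts on the first $m$ lags, and the approximation requires the impulse responses to be negligible beyond lag $m$. Both the linearization and the projection are used below. We project in the space of all lags, which gives the exact limit for any fixed set of them.\\
\cite{Durbin} treated residual serial correlation in autoregressions through general likelihood theory. Later, \cite{Pierce} gave a general formula for the reduction in variance caused by substituting an efficient estimator into a statistic. That formula takes joint asymptotic normality and a linear expansion as hypotheses, and these remain to be proved in a given model.\\
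\cite{McLeod} derived the limit for a fixed number of lags. He expanded the noise autocorrelations and the estimator, proved their joint normality by the martingale central limit theorem, and computed their cross-covariances from a fourth-moment identity. A further Taylor expansion then gives the result.

\subsection{Derivations for seasonal and more general models}

\cite{McLeod} also covered one multiplicative seasonal factor. \cite{GL} kept his scheme and supplied the derivatives of the residuals for several factors.\\
\cite{DHV} studied general linear processes in the frequency domain. Their Theorem~2 is a functional limit theorem, based on the residuals from a regression of the noise periodogram on the gradient of the log spectrum. The functions $x_g$ below are the one-sided counterpart of that gradient. \cite{DF} treated general invertible models and sample splitting, with estimators expanded as martingales. As in McLeod's argument, their limiting covariance is assembled from cross-covariances with the estimator.\\
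Two further ideas are borrowed. That a statistic orthogonal to the scores is insensitive to estimation goes back to \cite{Neyman}; \cite{DV} use a transformation of this kind to make residual autocorrelations asymptotically pivotal. The study of Gaussian Toeplitz forms through traces and eigenvalues is classical \citep{GS}. Our contribution is to combine these ideas into a short and complete proof.

\section{Limit law of the residual autocorrelations}

The multi-seasonal ARMA (mSARMA) model with periods $S_1,\dots,S_{n_s}$ is
\begin{equation}
\phi(B)\prod_{i=1}^{n_s}\Phi_i(B^{S_i})\,Y_t=\theta(B)\prod_{i=1}^{n_s}\Theta_i(B^{S_i})\,\eps_t ,
\label{eq:model}
\end{equation}
where $\Phi_i(z)=1-\sum_{j=1}^{P_i}\Phi_{i,j}z^j$, $\Theta_i(z)=1-\sum_{j=1}^{Q_i}\Theta_{i,j}z^j$, and the noise is as in Section 1. It has $\eta=p+q+\sum_i(P_i+Q_i)$ coefficients. We write $\beta$ for their true value and $b$ for a trial value. The model is stationary and invertible when no factor vanishes on $|z|\le1$. Put
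\[
\pi_b(z)=\frac{\phi(z)\prod_i\Phi_i(z^{S_i})}{\theta(z)\prod_i\Theta_i(z^{S_i})},
\qquad
x_g(z)=\frac{\partial\log\pi_b(z)}{\partial b_g}\bigg|_{b=\beta}\quad(g=1,\dots,\eta).
\]
The logarithm separates the factors. For the coefficients $\phi_j$, $\theta_j$, $\Phi_{i,j}$ and $\Theta_{i,j}$, the function $x_g$ is therefore, respectively,
\[
-\frac{z^j}{\phi(z)},\qquad \frac{z^j}{\theta(z)},\qquad
-\frac{z^{jS_i}}{\Phi_i(z^{S_i})},\qquad \frac{z^{jS_i}}{\Theta_i(z^{S_i})}.
\]
In particular, $x_g(0)=0$.

Let $\cA$ be the algebra of real power series with radius of convergence greater than one. For $f=\sum f_jz^j$ and $u=\sum u_jz^j$ in $\cA$, set $\ip fu=\sum_jf_ju_j$ and $\|f\|^2=\ip ff$. For a vector $\bL=(l_1,\dots,l_k)$ of distinct positive lags, let $\hat\rho(\bL)=(\hat\rho_{l_1},\dots,\hat\rho_{l_k})^T$ and
\begin{equation}
(\bX)_{ig}=\ip{z^{l_i}}{x_g},\qquad \Fisher_{gg'}=\ip{x_g}{x_{g'}} .
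\label{eq:XI}
\end{equation}
Thus $\bX$ is the matrix of impulse responses in equation (A.2) of \cite{GL}, with the subscripts there read as powers of $B$. The matrix $\Fisher$ is the covariance matrix of the variables $x_g(B)\eps_t/\sigma$, which is the information per observation. Non-redundancy is used only through the invertibility of $\Fisher$, which the theorem presupposes.

Let $e(b)\in\mathbb R^n$ be the vector of residuals at $b$, and let $|\cdot|$ denote the Euclidean norm. Up to a constant, the conditional log-likelihood is $\ell_n(b)=-|e(b)|^2/(2\sigma^2)$. An estimator $\hat\beta$ is \emph{asymptotically efficient} if
\begin{equation}
\sqrt n\,(\hat\beta-\beta)=\Fisher^{-1}n^{-1/2}\,\nabla\ell_n(\beta)+o_p(1).
\label{eq:eff}
\end{equation}

\medskip
\noindent{\bf Theorem 1} \citep{GL}{\bf.}
{\it Let the data follow the stationary, invertible and non-redundant model \eqref{eq:model}, and let the residuals be computed from an asymptotically efficient estimator. For every fixed $\bL$,
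\[
\sqrt n\,\hat\rho(\bL)\overset{d}{\longrightarrow}
\mathcal N\big(\mathbf 0,\ \bI_k-\bX\Fisher^{-1}\bX^T\big).
\]}

\noindent The proof is in Appendix A. It shows that the limiting variance of $\sqrt n\sum_ia_i\hat\rho_{l_i}$ is the squared distance from the polynomial $\sum_ia_iz^{l_i}$ to the span of $x_1,\dots,x_\eta$. The number of periods, and any overlap between them, play no part. The consequence for the statistic of \cite{LB} is the familiar one.

\medskip
\noindent{\bf Corollary 1.}
{\it In the setting of Theorem 1, let $k\ge\eta$, and let $\mu_1,\dots,\mu_\eta$ be the eigenvalues of $\bI_\eta-\Fisher^{-1}\bX^T\bX$. Then
\[
n(n+2)\sum_{i=1}^k\frac{\hat\rho_{l_i}^2}{n-l_i}\overset{d}{\longrightarrow}
\chi^2_{k-\eta}+\sum_{g=1}^{\eta}\mu_g\,\chi^2_{1,g},
\]
where the chi-squared variables are independent.}

\medskip
\noindent Indeed, the eigenvalues of $\bX\Fisher^{-1}\bX^T$ are those of $\Fisher^{-1}\bX^T\bX$ together with $k-\eta$ zeros. By \eqref{eq:XI}, $\Fisher-\bX^T\bX$ is the Gram matrix of the coefficients of the $x_g$ at lags outside $\bL$. When it is negligible relative to $\Fisher$, one recovers the $\chi^2_{k-\eta}$ approximation of \cite{GL}.

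\subsection{The efficiency assumption}

Condition \eqref{eq:eff} is the standard meaning of efficiency. In locally asymptotically normal models it characterizes the regular estimators that attain the information bound; see \cite{Hajek} and, for independent data, \citet[Lemma 8.14]{vdV}. It is also the property of the estimator that the proof of \cite{GL} uses. Appendix B derives it for least squares and for exact maximum likelihood.

It cannot be weakened to $\sqrt n(\hat\beta-\beta)\to\mathcal N(\mathbf 0,\Fisher^{-1})$, as a variant of Hodges' example shows. In the AR(1) model, reverse the sign of the least-squares estimate whenever its modulus is below $n^{-1/4}$. The limit law of the estimator is unchanged at every $\phi_1$. At $\phi_1=0$, however, expansion \eqref{eq:lin} below gives $\sqrt n\,\hat\rho_1\to\mathcal N(0,4)$, whereas the variance in Theorem 1 is zero.

\section{Concluding remarks}

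We have proved the limit law of the residual autocorrelations of mSARMA models from one lemma on quadratic forms, one linearization and one orthogonal decomposition. The lemma needs only Chebyshev's inequality and Lyapunov's central limit theorem. The joint limit law, the martingale theorem and the cross-covariance calculation of the earlier proof are no longer required.\\
The same linearization yields the expansion of the least-squares estimator, which was previously a separate analysis of the Hessian. The product form of the model served only to write down the $x_g$.

\section*{Appendix A}

After rescaling, we may take $\sigma=1$. Let $\bB$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. For $f\in\cA$, the matrix $f(\bB)$ is lower triangular, with $f_j$ on its $j$th subdiagonal, and $(fu)(\bB)=f(\bB)u(\bB)$. The entries of $f(\bB)y$ are the first $n$ coefficients of $f(z)\sum_ty_tz^{t-1}$, so Parseval's identity gives
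\begin{equation}
|f(\bB)y|\le \max_{|z|=1}|f(z)|\cdot|y|\qquad(y\in\mathbb R^n).
\tag{A.1}\label{eq:norm}
\end{equation}
With $Y=(Y_1,\dots,Y_n)^T$, the residual vector is exactly $e(b)=\pi_b(\bB)Y$. Write
\[
e=e(\beta),\qquad \hat\eps=e(\hat\beta),\qquad Z_n(f)=n^{-1/2}\,e^Tf(\bB)e .
\]

\paragraph{Lemma A.}
{\it Let $f,u\in\cA$ be fixed.
\begin{enumerate}
\item[(i)] $n^{-1}(f(\bB)e)^Tu(\bB)e\to\ip fu$ in probability.
\item[(ii)] If $f(0)=0$, then $Z_n(f)\to\mathcal N(0,\|f\|^2)$ in distribution.
\end{enumerate}}

\begin{proof}
We have $e=\eps-d$, where $\eps=(\eps_1,\dots,\eps_n)^T$ and $d_t=\sum_{j\ge t}\pi_{\beta,j}Y_{t-j}$. The vector $d$ depends only on $Y_0,Y_{-1},\dots$, so it is independent of $\eps$. Also $E|d|^2=O(1)$, since the coefficients $\pi_{\beta,j}$ decay geometrically. If $M=M_n$ is nonrandom and symmetric with bounded operator norm, then $E(\eps^TMd)^2=E|Md|^2=O(1)$. Diagonalizing $M$, we obtain
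\[
e^TMe=\eps^TM\eps+O_p(1)=\sum_{j=1}^n\lambda_j\xi_j^2+O_p(1),
\]
with bounded eigenvalues $\lambda_j$ and independent standard normal $\xi_j$. The sum has mean $\tr M$ and variance $2\tr M^2=O(n)$. By \eqref{eq:norm}, this applies to both choices of $M$ below.

For (i), let $M$ be the symmetric part of $f(\bB)^Tu(\bB)$. The claim follows from Chebyshev's inequality and
\begin{equation}
n^{-1}\tr\big(f(\bB)^Tu(\bB)\big)=\sum_{j<n}(1-j/n)f_ju_j\longrightarrow\ip fu .
\tag{A.2}\label{eq:trace}
\end{equation}
For (ii), assume $f\ne0$ and let $M$ be the symmetric part of $F=f(\bB)$. As $F$ is strictly triangular, $\tr F=\tr F^2=0$. So the sum has mean zero and, by \eqref{eq:trace}, variance $\tr F^TF\sim n\|f\|^2$. Since $\sum_jE|\lambda_j(\xi_j^2-1)|^3=O(n)$, Lyapunov's theorem applies.
\end{proof}

\paragraph{Proof of Theorem 1.}
Put $\delta=\hat\beta-\beta$ and $h=\sum_g\delta_gx_g$.

\emph{Step 1 (linearization).} This step uses only $\delta=o_p(1)$. The function $\pi_b(z)/\pi_\beta(z)$ is jointly smooth for $b$ near $\beta$ and $|z|=1$. By Taylor's formula, with probability tending to one, $\pi_{\hat\beta}/\pi_\beta=1+h+O(|\delta|^2)$ uniformly on $|z|=1$. Now $\hat\eps=(\pi_{\hat\beta}/\pi_\beta)(\bB)e$, and $|e|^2/n\to1$ by Lemma A(i). Hence \eqref{eq:norm} gives
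\[
\hat\eps=e+h(\bB)e+R,\qquad |h(\bB)e|=O_p(\sqrt n\,|\delta|),\qquad |R|=O_p(\sqrt n\,|\delta|^2).
\]
In particular $|\hat\eps|^2/n\to1$ in probability. For fixed $u\in\cA$, it also follows that
\[
\hat\eps^Tu(\bB)\hat\eps=e^Tu(\bB)e+(h(\bB)e)^Tu(\bB)e+e^T(uh)(\bB)e+O_p(n|\delta|^2).
\]
Apply Lemma A(i) to the fixed pairs $(x_g,u)$ and $(1,ux_g)$. Since $\ip1{ux_g}=u(0)x_g(0)=0$,
\begin{equation}
n^{-1/2}\,\hat\eps^Tu(\bB)\hat\eps=Z_n(u)+\sqrt n\,\ip hu+o_p(\sqrt n\,|\delta|).
\tag{A.3}\label{eq:lin}
\end{equation}

\emph{Step 2 (efficiency).} At $b=\beta$ we have $\partial e(b)/\partial b_g=x_g(\bB)e$, so $\partial\ell_n/\partial b_g=-\sqrt n\,Z_n(x_g)$. By \eqref{eq:eff} and Lemma A(ii), $\sqrt n\,\delta=O_p(1)$, so the error in \eqref{eq:lin} is $o_p(1)$. Since $(\Fisher\delta)_g=\ip h{x_g}$, condition \eqref{eq:eff} says that
\begin{equation}
Z_n(v)+\sqrt n\,\ip hv=o_p(1)
\tag{A.4}\label{eq:kill}
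\end{equation}
for $v=x_1,\dots,x_\eta$, and hence for every fixed $v$ in their span $V$.

\emph{Conclusion.} Fix $a\in\mathbb R^k$ and let $u=\sum_ia_iz^{l_i}$. Write $u=v+w$ with $v\in V$ and $w\perp V$; then $w\in\cA$ and $w(0)=0$. In \eqref{eq:lin}, the contribution of $v$ is $o_p(1)$ by \eqref{eq:kill}, and $\ip hw=0$ because $h\in V$. Therefore, by Lemma A(ii),
\[
\sqrt n\,a^T\hat\rho(\bL)=\frac{n^{-1/2}\,\hat\eps^Tu(\bB)\hat\eps}{|\hat\eps|^2/n}
=Z_n(w)+o_p(1)\overset{d}{\longrightarrow}\mathcal N(0,\|w\|^2).
\]
By \eqref{eq:XI}, the $x_g$ have Gram matrix $\Fisher$, and their inner products with $u$ form the vector $\bX^Ta$. Pythagoras' theorem gives
\[
\|w\|^2=\|u\|^2-\|v\|^2=a^Ta-a^T\bX\Fisher^{-1}\bX^Ta .
\]
As $a$ is arbitrary, the Cram\'er--Wold device completes the proof. \qed

\bigskip
\noindent The conclusion also holds in two variants of the setting.
\begin{itemize}
\item \emph{Other starting values.} Starting values of size $O_p(1)$ change $\hat\eps_t$ by at most $C_nr^t$, with $C_n=O_p(1)$ and a fixed $r<1$. Since $|\hat\eps-e|=O_p(1)$ and $E|e_t|$ is bounded, both sums in \eqref{eq:rho} change by $O_p(1)$.
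\item \emph{Non-Gaussian noise.} Let the $\eps_t$ be i.i.d.\ with mean zero and variance one, and keep \eqref{eq:XI} and \eqref{eq:eff}. Only Lemma A used normality. The $t$th entry of $f(\bB)e$ differs from $\zeta_t^f=\sum_{j\ge0}f_j\eps_{t-j}$ by $\sum_{j\ge t}(f\pi_\beta)_jY_{t-j}$, whose $L^2$ norm decays geometrically in $t$. By Cauchy--Schwarz, $(f(\bB)e)^Tu(\bB)e=\sum_{t=1}^n\zeta^f_t\zeta^u_t+O_p(1)$, and the ergodic theorem gives (i). If $f(0)=0$, the $\eps_t\zeta_t^f$ are stationary ergodic martingale differences of variance $\|f\|^2$. The partial sums of such a sequence, divided by $\sqrt n$, tend to $\mathcal N(0,\|f\|^2)$ \citep{Bill}, which gives (ii).
\end{itemize}

\section*{Appendix B}

Theorem 1 assumes efficiency, and its proof does not use this appendix. Here we check the assumption for the usual estimators.

\paragraph{Proposition B.}
{\it Let $U$ be a compact set of stationary and invertible parameter values with $\beta$ in its interior. Suppose that $\Fisher$ is invertible and that $\pi_b\neq\pi_\beta$ for $b\in U\setminus\{\beta\}$. Then the least-squares (conditional ML) and exact Gaussian ML estimators over $U$ satisfy \eqref{eq:eff}.}

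\begin{proof}
\emph{Least squares.} By Lemma A(i), $|e(b)|^2/n\to\|\pi_b/\pi_\beta\|^2=1+\|\pi_b/\pi_\beta-1\|^2$ in probability. By \eqref{eq:norm} and compactness, the convergence is uniform on $U$. The limit is continuous and is minimized only at $\beta$, so $\delta=o_p(1)$. With probability tending to one, $\hat\beta$ therefore solves the normal equations, and in particular
\begin{equation}
n^{-1/2}\,\hat\eps^T\hat x_g(\bB)\hat\eps=o_p(1)\qquad(g=1,\dots,\eta),
\tag{B.1}\label{eq:normal}
\end{equation}
where $\hat x_g$ is $\partial\log\pi_b/\partial b_g$ at $\hat\beta$. Uniformly on $|z|=1$, we have $\hat x_g=x_g+\sum_j\delta_jy_{gj}+O(|\delta|^2)$, with fixed $y_{gj}\in\cA$ vanishing at zero. By \eqref{eq:lin} and Lemma A(ii), $\hat\eps^Ty_{gj}(\bB)\hat\eps=o_p(n)$. So replacing $\hat x_g$ by $x_g$ in \eqref{eq:normal} costs $o_p(\sqrt n\,|\delta|)$, and \eqref{eq:lin} yields
\[
Z_n(x_g)+\sqrt n\,(\Fisher\delta)_g=o_p(1+\sqrt n\,|\delta|).
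\]
As $\Fisher$ is invertible, this gives first $\sqrt n\,\delta=O_p(1)$ and then \eqref{eq:eff}.

\emph{Exact likelihood.} Under coefficients $b$ and noise variance $s^2$, the decomposition in Lemma A shows that $e(b)$ has covariance $s^2(\bI_n+K_b)$, where $K_b$ is the covariance matrix of $d/s$. Since $\det\pi_b(\bB)=1$, maximizing over $s^2$ leaves the criterion
\[
C(b)=\det(\bI_n+K_b)^{1/n}\;e(b)^T(\bI_n+K_b)^{-1}e(b)
\]
to be minimized. All bounds below are uniform on $U$ and hold also for first derivatives in $b$.

By Cauchy's estimates, $\pi_{b,j}=O(r^{2j})$ for some $r\in(0,1)$. The autocovariances of $Y_t/s$ are bounded, so $(K_b)_{tt'}=O(r^{2t+2t'})$. Thus $K_b=DJ_bD$, with $D=\operatorname{diag}(r,\dots,r^n)$ and $J_b$ of bounded norm. As $K_b$ is positive semidefinite, it follows that $\log\det(\bI_n+K_b)=O(1)$ and
\[
(\bI_n+K_b)^{-1}=\bI_n-DN_bD,\qquad N_b=J_b-J_bD(\bI_n+K_b)^{-1}DJ_b,
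\]
with $N_b$ of bounded norm. The $t$th entry of $e(b)$ is $O(\sum_{j\ge0}r^{2j}|Y_{t-j}|)$, so $|De(b)|=O_p(1)$ and $|e(b)|^2=O_p(n)$. Hence $C(b)-|e(b)|^2$ and its gradient are $O_p(1)$. The minimizer of $C$ is then consistent and satisfies \eqref{eq:normal}, and the argument for least squares applies.
\end{proof}

\end{document}
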